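# Sparsified SGD without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified SGD with memory changes only a few coordinates of the iterate per step, and on smooth problems it still attains the rate of SGD. On non-smooth convex problems the known guarantees lose the whole saving: accuracy $\varepsilon$ in dimension $d$ costs $d/\varepsilon^2$ coordinate updates, as it does without compression.

We show that $\tilde O(d/\varepsilon)$ coordinate updates suffice. Our randomized method changes at most one coordinate per oracle call. With exact subgradients, or with noise that is spread over the coordinates, it converges at rate $O(1/\sqrt T)+\tilde O(d/T)$ on every Lipschitz convex function. In high dimension, both terms are necessary for stochastic oracles, up to logarithms. Randomization is necessary too: every deterministic method, including top-$k$ with memory, needs $\Omega(d/\varepsilon^2)$ updates.

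## 1 Introduction

Stochastic gradient descent (SGD) rewrites all $d$ coordinates of its iterate in every step. If the iterate is shared, these writes have to be communicated. Stich, Cordonnier and Jaggi [1] analyzed a variant that applies $k$ coordinates per step and stores the rest in a memory vector, a mechanism that goes back to [2]. For smooth $\mu$-strongly convex functions with condition number $\kappa$ and gradients bounded by $G$, they proved the rate
$$O\Big(\frac{G^2}{\mu T}+\frac{d^2}{k^2}\frac{\kappa G^2}{\mu T^2}+\frac{d^3}{k^3}\frac{G^2}{\mu T^3}\Big).\tag{1}$$
Sparsification is thus asymptotically free, even for $k=1$.

Their proof compares the iterate with a virtual dense one, and smoothness makes the gradients at the two points close. For a convex $G$-Lipschitz function with a minimizer at distance $R$, the same method is only known to achieve [3]
$$O\Big(GR\sqrt{\frac{d}{kT}}\Big).\tag{2}$$
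The number of steps now grows by exactly the factor saved in each step. We ask whether sparse updates can save anything without smoothness. They can, but only with randomization.

### 1.1 Related Work

The rate (2) is due to Karimireddy et al. [3]. Islamov et al. [4] extend it to distributed constrained problems and prove a matching lower bound. Like the lower bounds in [5, 6], theirs concerns a worst-case compressor, so it does not apply to a method that designs its own sparse updates. The bounds in [7] apply when each stochastic gradient is compressed separately, which excludes a dense memory.

Rates of order $1/\varepsilon$ are known in other models. Communication sliding [8] lets workers query subgradients at private points that change densely. Coordinate methods reach such rates when the objective has an explicit structure that can be smoothed [9]. With exact subgradients, cutting-plane methods [10] need $\tilde O(d^2)$ coordinate updates; we improve on this when $GR/\varepsilon\ll d$.

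Our method borrows several ideas:

- Its dense counterpart is a normalized momentum method, as in the online-to-non-convex conversion of Cutkosky et al. [11]. Exponentially distributed step lengths appear in [12].
- Restarting a frictionless trajectory is used in Hamiltonian descent [13, 14].
- Our coordinate jumps are inspired by event-chain, zig-zag and coordinate samplers [15, 16, 17], and we simulate them by thinning [18].
- Lemma 3.1 is an inequality of Jarzynski type [19].

The lower bounds use the resisting oracle of [10] and the Gaussian conditioning argument for matrix-vector queries found in [20].

### 1.2 Contributions

We work in the sequential model of [1], in which subgradients are evaluated only at the sparsely updated iterate. Suppose the noise in each coordinate is $O(G/\sqrt d)$. We prove the following.

- A randomized method with one coordinate per step has error
$$O\Big(\frac{GR}{\sqrt T}+\frac{d\,GR\log^2(dT)}{T}\Big)\tag{3}$$
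after $T$ steps in expectation (Theorem 2.3). For arbitrary bounded noise, the $d$ in the numerator becomes at most $d^{3/2}$ and the leading term is unchanged.
- Under strong convexity the error is $\tilde O\big(\frac{G^2}{\mu T}+\frac{d^2G^2}{\mu T^2}\big)$. Up to logarithms, this removes $\kappa$ from (1) for $k=1$. We also treat non-smooth non-convex functions.
- In high dimension, (2) is optimal for deterministic methods (Theorem 4.1), and the second term of (3) is optimal up to logarithms for all methods (Theorem 4.2). Neither bound needs a span assumption.

Section 2 presents the method, Section 3 outlines its analysis, and Section 4 states the lower bounds. The appendix contains the remaining proofs.

## 2 Coordinate Jumps with Memory

### 2.1 Sparse Methods and Oracles

The domain $X$ is $\mathbb R^d$ or a cube $[-w,w]^d$. The function $f\colon X\to\mathbb R$ is convex, with minimum $f^\star$ at a point $x^\star$ of norm at most $R$. For the cube we may assume $R\le w\sqrt d$. The letters $c,C$ denote positive absolute constants.

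**Definition 2.1** (oracle). A query at $x\in X$ returns a fresh sample $g(x)$ whose mean $\bar g(x)$ is a subgradient of $f$ at $x$. Almost surely,
$$\|g(x)\|\le G,\qquad |g_j(x)-\bar g_j(x)|\le\sigma_j\quad\text{for all }j.$$
We set $H:=G+\|\sigma\|$.

Exact subgradients have $H=G$, and noise of size $G/\sqrt d$ per coordinate gives $H=2G$. Every bounded oracle satisfies the definition with $H\le3G\sqrt d$.

**Definition 2.2** ($k$-sparse method). A method is *$k$-sparse* if its first query is $0$, consecutive queries differ in at most $k$ coordinates, and its output is its last query. Passing from one query to the next is a *step*. Memory and computation are unrestricted.

### 2.2 Following a Dense Path in Distribution

We first give some intuition. Error feedback keeps the iterate within distance $\varepsilon/G$ of a dense SGD path. That path can have length $GR^2/\varepsilon$, and each piece of length $\varepsilon/G$ costs about $d$ updates.

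Strong momentum shortens the path to $\tilde O(R)$. Its analysis, however, needs the chain rule: the change in $f$ must be about $\sum_t\langle v_t,\bar g(x_{t+1})\rangle$, where $v_t$ are the intended dense steps. Rounding these steps creates errors that can accumulate.

We instead design a random one-coordinate move that acts on the density $e^{-f/\tau}$ as the translation by $v_t$ does, to first order. The chain rule then holds as an inequality with total error $\tilde O(\tau d)$, which depends only logarithmically on the number of moves.

### 2.3 Algorithm and Convergence Results

Let $\mathcal C=\{x\in X:\|x\|\le R\}$, let $\Pi$ be the projection onto $\mathcal C$, and put $F=f+2G\operatorname{dist}(\cdot,\mathcal C)$. Then
$$F(x)\ge f(\Pi x)+G\operatorname{dist}(x,\mathcal C).\tag{4}$$
In the algorithm, $g$ is the oracle for $F$, obtained by adding a subgradient of the known penalty. Thus $\|g\|\le3G$, and the $\sigma_j$ are unchanged.

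If $X=\mathbb R^d$, let $\varphi$ be the identity. For the cube, let $\varphi\colon\mathbb R^d\to X$ fold each coordinate by repeated reflection at $\pm w$. We extend $F$ to $\mathbb R^d$ as $F\circ\varphi$, and $g_j$ as $\varphi'(x_j)g_j(\varphi(x))$ with $\varphi'=\pm1$. All actual queries are made at points $\varphi(x)\in X$.

> **Algorithm 1: Move$(x,v,\Gamma,\tau)$**
> 1. Draw $g=g(x)$ and let $s_j=\operatorname{sign}v_j$.
> 2. Select coordinate $j$ with probability $|v_j|(\Gamma_j-s_jg_j)_+/\tau$. With the remaining probability, return $x$.
> 3. Return $x+\rho s_j\mathbf e_j$, where $\rho$ is the first point of a Poisson process on $[0,\infty)$ with intensity $\theta\mapsto\tau^{-1}\,\mathbb E\max\{\Gamma_j,\ s_jg_j(x+\theta s_j\mathbf e_j)\}$.

> **Algorithm 2: Phase$(a,n,D,\tau)$**, for $\tau\ge5DH$
> 1. Draw independently and uniformly $x_0\in a+\frac D{\sqrt d}[-1,1]^d$ and $m_0\in\frac G{\sqrt d}[-1,1]^d$.
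> 2. For $t=0,\dots,n-1$:
>    - $v_t=-Dm_t/\sqrt{\|m_t\|^2+nG^2}$
>    - $\Gamma_{t,j}=G/\sqrt d+G|m_{t,j}|/\|m_t\|+4\sigma_j$
>    - $x_{t+1}=\text{Move}(x_t,v_t,\Gamma_t,\tau)$
>    - $m_{t+1}=m_t+g_{t+1}$, with a fresh sample $g_{t+1}=g(x_{t+1})$
> 3. Return $\Pi\big(\frac1n\sum_{t=1}^n\varphi(x_t)\big)$.

The selection probabilities sum to at most $D(\|\Gamma_t\|+3G)/\tau\le5DH/\tau\le1$. If $|g_j|\le\Gamma_j$ always holds, $\rho$ is simply exponential with mean $\tau/\Gamma_j$. In general it is sampled by a few queries on the same line. Moving to the start of a phase, or to the output, takes $d$ one-coordinate steps.

**Theorem 2.3.** *Let $0<\varepsilon\le GR$ and $\Lambda=\log(2dHR/\varepsilon)$. A sequence of phases, with the parameters given in Section 3, is a $1$-sparse method whose output $\hat x\in\mathcal C$ satisfies $\mathbb Ef(\hat x)-f^\star\le\varepsilon$. Its expected number of steps is*
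$$O\Big(\frac{G^2R^2}{\varepsilon^2}+\frac{dHR}{\varepsilon}\,\Lambda\log(2d)\Big).$$
*The second term alone bounds the expected number of steps that change a coordinate.*

**Remark 2.4.** For $H=O(G)$ the method matches SGD after $\tilde O(d^2)$ steps. Beyond that point it sends less than one coordinate per step on average, which is the ultra-sparse regime of [1].

**Corollary 2.5** (strong convexity). *Suppose also that $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ for all $x\in X$ within distance $2R$ of $x^\star$. Then $\tilde O\big(\frac{G^2}{\mu\varepsilon}+\frac{dH}{\sqrt{\mu\varepsilon}}\big)$ expected steps suffice.*

For non-convex $f$, let $\|\nabla f(x)\|_\delta$ be the least norm in the convex hull of the gradients within distance $\delta$ of $x$.

**Corollary 2.6** (no convexity). *Let $f$ be differentiable and $G$-Lipschitz on $\mathbb R^d$, with $f(0)-\inf f\le\Delta$. Suppose $\mathbb Eg=\nabla f$, $\|g\|\le G$ and $|g_j|\le\sigma_j$. For $\varepsilon\le G$, a $1$-sparse method finds $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_\delta\le\varepsilon$ in*
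$$O\Big(\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\Big(\frac{G^2}{\varepsilon^2}+\frac{dH}\varepsilon\log\frac{2dH}{\varepsilon}\Big)\Big)$$
*steps. The leading term $\Delta G^2/(\delta\varepsilon^3)$ is the uncompressed rate of [11].*

## 3 Proof Outline

The lemmas below are proved in Appendix A.2.

**Imitating a translation.** The first two lemmas do not use convexity. They need only that, on every line parallel to $\mathbf e_j$, the Lipschitz function $F$ has derivative $\bar g_j$ almost everywhere.

**Lemma 3.1.** *Fix $v,\Gamma,\tau$ as in Algorithm 2, and let $x^+=\mathrm{Move}(x,v,\Gamma,\tau)$. For every measurable $\psi\ge0$,*
$$\int\mathbb E\Big[\psi(x^+)\exp\frac{F(x^+)-F(x)-\langle v,\bar g(x^+)\rangle}{\tau}\Big]dx\le\int\psi(x)\,dx.$$

**Bounding the memory.** Iterating Lemma 3.1 shows that the memory can grow only if the objective falls.

**Lemma 3.2.** *For each $t\le n$ there is a random variable $\Xi_t\ge0$ such that*
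$$F(x_t)+D\|m_t\|\le F(a)+\Xi_t,\qquad\mathbb E\,\Xi_t\le\omega:=C\big(DG\sqrt n+\tau d\log(2dn)\big).$$

**Averaging.** Convexity forces the memory to grow while the iterates are suboptimal. Together with Lemma 3.2, this gives a contraction.

**Lemma 3.3.** *If $a\in\mathcal C$ and $D=8R/n$, the output $a^+$ of the phase satisfies*
$$\mathbb Ef(a^+)-f^\star\le0.9\,(f(a)-f^\star)+2.5\,\omega.$$

**Cost of a jump.**

**Lemma 3.4.** *If $\tau\le GR/d$, then $\rho$ can be sampled exactly with $O(\log(2d))$ expected queries, all on the line $x+\mathbb R\mathbf e_j$.*

**Proof of Theorem 2.3.** Start at $a=0$ with $\Delta=GR$. While $\Delta>\varepsilon$, run a phase with
$$\tau=\frac{c\Delta}{d\Lambda},\qquad n=\Big\lceil\frac{G^2R^2}{c\Delta^2}+\frac{40HR}\tau\Big\rceil,\qquad D=\frac{8R}n,$$
then replace $a$ by $a^+$ and $\Delta$ by $0.95\Delta$.

These parameters satisfy $\tau\ge5DH$, $DG\sqrt n\le8\sqrt c\,\Delta$ and $\log(2dn)=O(\Lambda+\log\frac1c)$. Hence $\omega\le\Delta/50$ for small enough $c$. By Lemma 3.3, the bound $\mathbb Ef(a)-f^\star\le\Delta$ is preserved.

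A phase makes $2n$ queries outside the jumps and $d$ steps to reach its start. Its expected number of jumps is at most $5nDH/\tau=O(dHR\Lambda/\Delta)$. Apply Lemma 3.4 and sum the geometric series over $\Delta$. ∎

## 4 Lower Bounds

Both theorems hold for all sufficiently large $d$. They are proved in Appendix A.4.

**Theorem 4.1.** *Let $d\le kT\le d^{5/4}$ and $X=\mathbb R^d$. For every deterministic $k$-sparse method with $T$ steps there is a convex $G$-Lipschitz function with $\|x^\star\|\le R$, and an oracle returning exact values and subgradients, on which the error is at least $c\,GR\sqrt{d/(kT)}$.*

In this range, (2) shows that top-$k$ with memory is optimal among deterministic methods. Randomization lowers the number of updates per coordinate from $\Theta(G^2R^2/\varepsilon^2)$ to $\tilde O(GR/\varepsilon)$.

**Theorem 4.2.** *Let $d\le kT\le d^{1.005}$ and $X=\frac R{\sqrt d}[-1,1]^d$. There is a distribution over instances with $H\le2G$ on which every randomized $k$-sparse method with $T$ steps has, with probability at least $0.9$, error at least*
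$$c\,\frac{d\,GR}{kT\log^3d}.$$

By Markov's inequality, the same order of expected error is forced when only the expected number of steps is bounded. The term $GR/\sqrt T$ is necessary for this class even without sparsity [21]. Consequently, once $d$ exceeds a fixed power of $GR/\varepsilon$, the optimal number of coordinate updates for this class is $dGR/\varepsilon$, up to powers of $\log d$.

## 5 Conclusion

Smoothness is not needed for sparsification to be asymptotically free. Without it, randomized one-coordinate updates cut the number of updates per coordinate to its square root, while deterministic ones save nothing in high dimension.

Three questions remain open:

- For $k>1$, can the $\tilde O(d/\varepsilon)$ updates be packed into $\tilde O(1/\varepsilon^2+d/(k\varepsilon))$ steps?
- Can $H$ be replaced by $G$ when only second moments are bounded?
- Does Theorem 4.2 hold for exact oracles?

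## References

[1] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS 2018.

[2] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech 2014.

[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML 2019.

[4] R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. ICML 2025.

[5] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS 2022.

[6] S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.

[7] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? arXiv:2104.00979.

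[8] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.

[9] O. Fercoq, P. Richtárik. Smooth minimization of nonsmooth functions with parallel coordinate descent methods. arXiv:1309.5885.

[10] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.

[12] Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742.

[13] J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988.

[14] X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260.

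[15] E. Bernard, W. Krauth, D. Wilson. Event-chain Monte Carlo algorithms for hard-sphere systems. Phys. Rev. E, 2009.

[16] J. Bierkens, P. Fearnhead, G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. Ann. Statist., 2019.

[17] C. Wu, C. Robert. The coordinate sampler: A non-reversible Gibbs-like MCMC sampler. arXiv:1809.03388.

[18] P. Lewis, G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. Naval Res. Logist. Quart., 1979.

[19] C. Jarzynski. Nonequilibrium equality for free energy differences. Phys. Rev. Lett., 1997.

[20] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[21] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. IEEE Trans. Inf. Theory, 2012.

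[22] A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. arXiv:1110.6449.

# Appendix

## A Proofs

### A.1 Useful Facts

A GOE matrix is a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $2/d$ on the diagonal and $1/d$ above it. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

A GOE matrix $W$ satisfies $\|W\|\le2+d^{-1/3}$ and $\max|W_{ij}|\le d^{-1/2}\log d$ w.h.p. We also use the following consequence of [22, Theorem 2.3]. For a fixed unit vector $b$ and $\frac12\le r\le1-d^{-0.02}$, w.h.p.
$$\big|b^\top\big((r+1/r)I-W\big)^{-1}b-r\big|\le d^{-1/3}.\tag{5}$$

**Lemma A.1.** *Let $P$ be a nonempty set of at most $d^2$ vectors of norm at most $3$. Let $0<\gamma\le1$ and $d\ge C\gamma^{-2}\log(2d)$. There is a unit vector $u$ with $|\langle u,y\rangle|\le\gamma$ for all $y\in P$ and the following property. For each set $S$ of at most $d/10$ coordinates, some $h$ vanishing on $S$ satisfies*
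$$\|h\|\le1,\qquad\langle h,u\rangle\ge\tfrac12,\qquad|\langle h,y\rangle|\le\gamma\quad\text{for all }y\in P.$$

*Proof.* Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. The first property follows from Hoeffding's inequality and a union bound.

Let $K=\gamma^{-1}\operatorname{conv}(\pm P)$. By Maurey's sampling argument, averages of $\lceil900/\gamma^2\rceil$ points of $\pm P/\gamma$ form a $0.1$-net of $K$. For each net point $y$, at least $0.46d$ coordinates satisfy $u_jy_j\le0$, except with probability $e^{-0.0032d}$. A union bound covers the whole net. Thus $\|(u-y)_{S^c}\|\ge0.6-0.1$ for all $y\in K$ and all $S$.

By the minimax theorem, some $h$ in the unit ball of $\mathbb R^{S^c}$ satisfies $\langle h,u\rangle-\gamma^{-1}\max_{y\in P}|\langle h,y\rangle|\ge\frac12$. Both remaining claims follow. ∎

**Lemma A.2.** *Let $N\ge16$, $r=1-1/N$ and $z=r+1/r$. Let $M$ be strictly lower triangular, with $MM^\top+hh^\top\preceq I$ for a vector $h$. If $1+\|M\|_F^2\log N\le N/16$, then*
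$$h^\top(zI-M-M^\top)^{-1}h\le r-1/N.$$

*Proof.* Put $S=I-rM$ and $y=\|S^{-1}h\|^2$. We have
$$r(zI-M-M^\top)=SS^\top+r^2(I-MM^\top)\succeq SS^\top+r^2hh^\top.$$
By the Sherman–Morrison formula, the quantity to be bounded is at most $ry/(1+r^2y)$.

Now consider
$$B=S^{-1}(I-r^2MM^\top)S^{-\top}=S^{-1}+S^{-\top}-I.$$
It is positive definite, with largest eigenvalue at least $r^2y$. As $S$ is triangular with unit diagonal, $\operatorname{tr}(B-I)=0$ and $\det B=\det(I-r^2MM^\top)$. The eigenvalues $\lambda_i$ of $B$ therefore satisfy
$$\sum_i(\lambda_i-1-\log\lambda_i)=-\log\det(I-r^2MM^\top)\le\|M\|_F^2\log N.$$
Here we used $-\log(1-r^2t)\le-t\log(1-r^2)\le t\log N$ on $[0,1]$.

Each summand is nonnegative and at least $\lambda_i/2-1$. Hence $r^2y\le N/8$ and $(1-r^2)y\le\frac12$. Finally,
$$r-\frac{ry}{1+r^2y}=\frac{r(1-(1-r^2)y)}{1+r^2y}\ge\frac1N.\qquad∎$$

### A.2 Proof of the Main Theorem

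**Proof of Lemma 3.1.** Define
$$\pi=e^{-F/\tau},\qquad\alpha_j=\mathbb E(\Gamma_j-s_jg_j)_+,\qquad\beta_j=\mathbb E\max\{\Gamma_j,s_jg_j\}.$$
Then $\beta_j-\alpha_j=s_j\bar g_j$. We bound the image of the measure $\pi(x)\,dx$ under Move. The mass that stays in place has density $\pi\,(1-\sum_j|v_j|\alpha_j/\tau)$.

Fix $j$ with $v_j\ne0$, and parametrize a line in direction $s_j\mathbf e_j$ by $\theta$. On this line $F'=\beta_j-\alpha_j$ almost everywhere. For fixed $\theta$, the function
$$J(\theta')=\pi(\theta')\exp\Big(-\frac1\tau\int_{\theta'}^\theta\beta_j\Big)$$
is locally Lipschitz and satisfies $J'=\alpha_jJ/\tau$. The mass that lands at $\theta$ through a jump of coordinate $j$ thus has density
$$\frac{|v_j|\beta_j(\theta)}\tau\int_{-\infty}^\theta\frac{\alpha_j(\theta')}\tau J(\theta')\,d\theta'\le\frac{|v_j|\beta_j(\theta)}\tau\,\pi(\theta).$$
Summing over $j$, the image has density at most
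$$\pi\,(1+\langle v,\bar g\rangle/\tau)\le\pi\,e^{\langle v,\bar g\rangle/\tau}.$$
Integrate $\psi\,e^{(F-\langle v,\bar g\rangle)/\tau}$ against it. ∎

A jump of coordinate $j$ has mean length at most $\tau/\Gamma_{t,j}$. So, conditionally on $(x_t,m_t)$,
$$\mathbb E|x_{t+1,j}-x_{t,j}|\le|v_{t,j}|\Big(1+\frac{\mathbb E|g_j(x_t)|}{\Gamma_{t,j}}\Big).\tag{6}$$

**Proof of Lemma 3.2.** Let
$$S_t=F(x_t)-F(x_0)-\sum_{i<t}\langle v_i,\bar g(x_{i+1})\rangle,$$
and let $p_0$ be the value of the uniform density of $(x_0,m_0)$. We claim that for every measurable $\psi\ge0$ on $\mathbb R^{2d}$,
$$\mathbb E\big[e^{S_t/\tau}\psi(x_t,m_t)\big]\le p_0\int\psi.\tag{7}$$
This holds at $t=0$. The update of $x$ preserves it by Lemma 3.1, applied for each fixed $m$. For fixed $x$, the update of $m$ adds an independent vector, and so preserves Lebesgue measure. This proves (7) by induction.

Take for $\psi$ the product of $2d$ Cauchy densities centered at $(a,0)$, with scale $D/\sqrt d$ for $x$ and $G/\sqrt d$ for $m$. By concavity of the logarithm,
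$$0\le\log\frac{p_0}{\psi(x,m)}\le d+2d\log\Big(1+\frac{\|x-a\|}D\Big)+2d\log\Big(1+\frac{\|m\|}G\Big).$$
We have $\|m_t\|\le4nG$. By (6) and $\Gamma_{t,j}\ge G/\sqrt d$, also $\mathbb E\|x_t-a\|\le5nD\sqrt d$.

The variable $V=e^{S_t/\tau}\psi(x_t,m_t)/p_0$ has mean at most $1$, and $S_t/\tau\le V+\log(p_0/\psi(x_t,m_t))$. Jensen's inequality now gives
$$\mathbb E(S_t)_+=O(\tau d\log(2dn)).$$

Next, $K(m)=D\sqrt{\|m\|^2+nG^2}$ is $\frac D{G\sqrt n}$-smooth, with $\nabla K(m_i)=-v_i$ and $K(m_0)\le1.5DG\sqrt n$. Since $\|g_{i+1}\|\le3G$,
$$D\|m_t\|\le K(m_t)\le6DG\sqrt n-\sum_{i<t}\langle v_i,g_{i+1}\rangle.$$
Together with $F(x_0)\le F(a)+3GD$, this gives the stated inequality for
$$\Xi_t=9DG\sqrt n+(S_t)_++\Big|\sum_{i<t}\langle v_i,\bar g(x_{i+1})-g_{i+1}\rangle\Big|.$$
The last sum is a martingale with second moment at most $9nD^2G^2$. ∎

**Proof of Lemma 3.3.** Write $e_a=f(a)-f^\star\le2GR$ and $e_t=\mathbb EF(x_t)-f^\star\ge0$. Define
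$$\chi_j(x)=\varphi'(x_j)\,(\varphi(x_j)-x_j^\star),$$
so that $\chi(x)=x-x^\star$ when $X=\mathbb R^d$. Convexity gives $\langle\bar g(x),\chi(x)\rangle\ge F(x)-f^\star$.

As a function of $x_j$, $\chi_j$ has slope $1$ and only downward jumps. Coordinate $j$ moves in direction $-\operatorname{sign}m_{t,j}$, so
$$\langle m_t,\chi(x_{t+1})-\chi(x_t)\rangle\ge-\sum_j|m_{t,j}|\,|x_{t+1,j}-x_{t,j}|.$$
By (6), the bound $|m_{t,j}|/\Gamma_{t,j}\le\|m_t\|/G$ and Cauchy–Schwarz, the last sum has conditional mean at most $4D\|m_t\|$. Therefore
$$\mathbb E\langle m_{t+1},\chi(x_{t+1})\rangle-\mathbb E\langle m_t,\chi(x_t)\rangle\ge e_{t+1}-4D\,\mathbb E\|m_t\|.$$
Since $m_0$ is centered and independent of $x_0$, summing gives
$$\sum_{t=1}^ne_t\le\mathbb E\langle m_n,\chi(x_n)\rangle+4D\sum_{t=0}^{n-1}\mathbb E\|m_t\|.\tag{8}$$

By (4) and Lemma 3.2,
$$\|\chi(x_n)\|\le2R+\frac{F(x_n)-f^\star}G\le4R+\frac{\Xi_n}G.$$
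Also $D\,\mathbb E\|m_n\|\le e_a+\omega$ and $\|m_n\|\le4nG$. With $D=8R/n$, the first term on the right of (8) is at most $\frac n2(e_a+\omega)+4n\omega$.

By Lemma 3.2, the second term is at most $4DG+4\sum_{t=1}^n(e_a+\omega-e_t)$. As $DG\le\omega$, we obtain
$$5\sum_{t=1}^ne_t\le n\,(4.5\,e_a+12.5\,\omega).$$
Convexity of $F$ on $X$ and (4) finish the proof. ∎

**Proof of Lemma 3.4.** Drop the index $j$, and let $u(\theta)$ be the mean of the sample $s\,g(x+\theta s\mathbf e)$. First let $X=\mathbb R^d$, so that $u$ is nondecreasing. Start with $\theta=0$ and $\ell=\tau/\Gamma$, and repeat:

1. Draw a sample at $\theta+\ell$. If it exceeds $\tau/\ell$, halve $\ell$ and repeat this item.
2. Generate Poisson points of intensity $2/\ell$ on $[\theta,\theta+\ell]$. At each point in order, draw a fresh sample $\hat u$ and accept the point with probability $\ell\max\{\Gamma,\hat u\}/(2\tau)$.
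3. Return the first accepted point. If there is none, increase $\theta$ by $\ell$.

Throughout, $4\sigma\le\Gamma\le\tau/\ell$. By monotonicity, every possible sample in item 2 is at most $\tau/\ell+2\sigma\le2\tau/\ell$. The acceptance probabilities are thus valid. Given the past, the accepted points form a Poisson process with the required intensity on the current interval.

A halving needs $\tau/\ell<3G$, so there are $O(\log(2d))$ halvings. Before the first one, each interval ends the search with probability at least $1-e^{-1}$. After a halving to $\ell$ at position $\theta$, we know that
$$u(\theta+2\ell)\ge\frac\tau{2\ell}-\sigma\ge\frac{3\tau}{8\ell}.$$
From the third interval of this length on, each therefore ends the search with probability at least $1-e^{-3/8}$. Each value of $\ell$ costs $O(1)$ expected queries.

For the cube, $u$ is nondecreasing between consecutive reflections. Run the procedure afresh on each such piece, cutting intervals at its end. The expected number of pieces visited is at most $2+\mathbb E\rho/(2w)=O(1)$, because $\mathbb E\rho\le\tau\sqrt d/G\le w$. ∎

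### A.3 Proofs of the Corollaries

**Corollary 2.5.** We use restarts with the median argument of [10]. The proof of Theorem 2.3 applies to a ball around any point of $X$.

Given a center within $R_i=2^{-i}R$ of $x^\star$, run independent copies with radius $R_i$ and accuracy $\varepsilon_i=\mu R_i^2/400$. By Markov's inequality, each output is within $R_i/6$ of $x^\star$ with probability at least $0.82$. If a majority are, any output within $R_i/3$ of a majority is within $R_i/2$ of $x^\star$. Take such an output as the next center, or any output if there is none.

Once $\varepsilon_i\le\varepsilon$, finish with one run at accuracy $\varepsilon/2$. Logarithmically many copies make the total failure probability at most $c\varepsilon/(GR)$, and the error is always $O(GR)$. Round $i$ costs $\tilde O(G^2/(\mu\varepsilon_i)+dH/\sqrt{\mu\varepsilon_i})$ steps, and these costs sum geometrically. ∎

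**Corollary 2.6.** Run $P$ phases on $F=f$ with $D=\delta/(10n)$ and $\tau=5DH$. Start each phase at the last iterate of the previous one. All jumps are exponential, since $|g_j|\le\Gamma_j$.

Each move has conditional mean of norm at most $2D$. Its second moment is at most $4\tau\sum_j|v_j|/\Gamma_j\le20dD^2H/G$. By Kolmogorov's maximal inequality, a phase stays within $\delta$ of its start $a$, except with probability $dH/(Gn)$. Comparing $m_n$ with $\sum_t\nabla f(x_t)$ gives
$$\mathbb E\|\nabla f(a)\|_\delta\le\frac{\mathbb E\|m_n\|}n+\frac{2G}{\sqrt n}+\frac{dH}n.$$
Lemma 3.2 telescopes over the phases. The average of $\mathbb E\|m_n\|/n$ is thus at most
$$\frac{10\Delta}{P\delta}+O\Big(\frac G{\sqrt n}+\frac{dH\log(2dn)}n\Big).$$
Take $P=\lceil20\Delta/(\delta\varepsilon)\rceil$ and $n=\lceil C(\frac{G^2}{\varepsilon^2}+\frac{dH}\varepsilon\log\frac{2dH}\varepsilon)\rceil$. Output the start of a uniformly random phase. ∎

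### A.4 Proofs of the Lower Bounds

A $k$-sparse step can be split into $k$ one-coordinate steps, so we assume $k=1$. By scaling, we may choose $G$ and $R$.

**Proof of Theorem 4.1.** Split the queries into $N=O(T/d)$ stages of at most $\lfloor d/10\rfloor$ queries each, and set $\gamma=N^{-3/2}/24$. Call a query *near* if its norm is at most $3$.

At the first near query of stage $i$, apply Lemma A.1 to get a vector $u_i$. Here $P$ contains all near queries so far, including this one, and all vectors $u$ and $h$ chosen earlier. If the stage has no near query, put $u_i=0$.

At each near query $x_t$ of stage $i$, let $S$ be the set of coordinates changed since the first one. Take the corresponding vector $h_t$ from the lemma and define
$$\ell_t(x)=\langle h_t,x-x_t\rangle-2i\gamma.$$
Answer every new query with the value and a subgradient of the current function
$$\max\Big\{-\frac1{6\sqrt N},\ \ 2\|x\|-3,\ \ \max_{\text{near }t'\le t}\ell_{t'}(x)\Big\},$$
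and answer repeated queries as before. The final function $f$ is convex and $2$-Lipschitz.

We check that a new piece $\ell_t$ does not change the value at an earlier query. Since $h_t$ vanishes on $S$, the product $\langle h_t,\cdot\rangle$ is the same at all near queries of stage $i$ up to time $t$, and has absolute value at most $\gamma$ there. So:

- at these queries, $\ell_t=-2i\gamma$;
- at near queries of earlier stages, $\ell_t\le-2(i-1)\gamma$;
- at all other queries, $\ell_t(x)\le\|x\|\le2\|x\|-3$.

In each case $\ell_t$ is at most the value already reported. As the function only increases elsewhere, all answers are valid for $f$.

Let $x^\star=-(2N)^{-1/2}\sum_iu_i$. Then $\|x^\star\|^2\le(N+N^2\gamma)/(2N)\le1$, and
$$\ell_t(x^\star)\le\langle h_t,x^\star\rangle\le-\frac{1/2-N\gamma}{\sqrt{2N}}\le-\frac1{6\sqrt N}.$$
Hence $x^\star$ is a minimizer, with value $-1/(6\sqrt N)$. Every query has value at least $-2N\gamma=-1/(12\sqrt N)$. ∎

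**Proof of Theorem 4.2.** The instance hides a random matrix. We reduce the noisy queries to far fewer than $d$ exact matrix-vector products, and then apply Lemma A.2.

*The instance.* Let $N=\lceil C(T/d)\log^2d\rceil\le d^{0.01}$, $r=1-1/N$ and $z=r+1/r\ge2+N^{-2}$. For a GOE matrix $W$, put $A=zI-W$, $b=d^{-1/2}\mathbf 1$ and
$$f(x)=\big(x^\top Ax-2b^\top x+r+1/N\big)^{1/2}.$$
The following statements hold w.h.p. With $x^\star=A^{-1}b$, (5) gives
$$f(x)^2=(x-x^\star)^\top A(x-x^\star)+(1+o(1))/N.$$
So $f$ is convex, and $\nabla f=(Ax-b)/f$ has norm at most $3$ and is $O(\sqrt N)$-Lipschitz.

The function $z\mapsto b^\top(zI-W)^{-1}b$ is convex with derivative $-\|x^\star\|^2$. Applying (5) at $r$ and at $1-\frac1{2N}$ gives $\|x^\star\|^2\le N$. The part of $x^\star$ orthogonal to $b$ has a uniformly random direction, so
$$\|x^\star\|_\infty\le w:=3\sqrt{N\log d/d}.$$

The oracle adds noise $\mathcal N(0,\nu^2I/d)$ with $\nu=1/\log d$, clipped at $\pm d^{-1/2}$ in each coordinate. We may take $G=4$ and $R=w\sqrt d$. The hard distribution is the law of $W$ conditioned on these events and those of Appendix A.1. Conditioning and clipping change probabilities by $o(1)$, so we ignore both.

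*Step 1: few directions matter.* Round the queries coordinatewise to an equally spaced grid in $[-w,w]$ that contains $0$, has at most $d^5$ points and has mesh $O(w/d^5)$. Call the rounded queries $x_t$. There are at most $d^{6T}$ rounded trajectories.

Let $s=\lceil d^{1/5}\rceil$ and maintain a list of directions. Append $x_t$ whenever $s$ divides $t$, and at $t=T$. Append $\mathbf e_j$ when coordinate $j$ changes for the $s$-th time. The list has at most $p=\lceil2T/s\rceil+2$ entries.

Let $u_t$ be the difference between $x_t$ and the last listed iterate, restricted to the unlisted coordinates. Then $y_t=x_t-u_t$ lies in the span of the current list. The matrix $U$ with columns $u_t$ has entries of size at most $2w$, with at most $s$ nonzeros per column and $s^2$ per row. Hence
$$\|U\|^2\le4w^2s^3\le d^{-0.38},\qquad|u_t^\top Wu_t|\le(2ws)^2d^{-1/2}\log d.$$

Define $\hat f_t>0$ by $\hat f_t^2=\max\{\frac1{2N},\,f(x_t)^2+u_t^\top Wu_t\}$. This is computable from the trajectory and $Wy_t$. Replace the mean of the $t$-th answer by $(Ax_t-b)/\hat f_t$. Including rounding, this shifts it by $O(N^2d^{-1.1}\log^2d)\le d^{-1.07}$. The total Kullback–Leibler divergence is $O(Td\cdot d^{-2.14}/\nu^2)=o(1)$, so we may use the modified oracle.

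Its answers can be produced from $Wy_t$ and from $Wx_t+\xi_t$ by adding further noise. Here the $\xi_t$ are independent $\mathcal N(0,\nu_0^2I/d)$ vectors and $\nu_0^2=\nu^2/(2N)$.

*Step 2: simulation.* Let $Y=W+\lambda Z$, with $\lambda=d^{1/6}$ and an independent GOE matrix $Z$. Then
$$W=\frac Y{1+\lambda^2}+\frac\lambda{\sqrt{1+\lambda^2}}\,W',$$
where $W'$ is GOE and independent of $Y$. Also $\|W-W'\|=O(1/\lambda)$ w.h.p.

For fixed $U$, the stacked vector $(\lambda Zu_t)_t$ has covariance $\Sigma_U\preceq(2\lambda^2\|U\|^2/d)I\prec(\nu_0^2/d)I$. Using private randomness, generate a Gaussian sequence $\zeta_t$ with covariance $(\nu_0^2/d)I-\Sigma_U$. This can be done sequentially, because its leading blocks depend only on the $u_t$ seen so far. In place of $Wx_t+\xi_t$, supply
$$Wy_t+Yu_t+\zeta_t=Wx_t+(\lambda Zu_t+\zeta_t).$$

This has the correct law despite adaptivity. Fix $W$, the method's coins and the further noise, and write $\xi_t=\lambda Zu_t+\zeta_t$. The matrix $U$ is then a function of $\xi$. At any given value of $\xi$, the joint density of $(Z,\xi)$ equals that of the non-adaptive experiment with this $U$. Integrating out $Z$ gives the density of independent $\mathcal N(0,\nu_0^2I/d)$ vectors.

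The simulation accesses $W'$ only through its products with the listed directions. Orthonormalize the list in order and pad it by a fixed rule to get $Q=[q_1,\dots,q_p]$. Given $Y$ and the private randomness, $q_i$ is determined by $W'q_1,\dots,W'q_{i-1}$. Moreover, $Q$ is a function of the rounded trajectory.

*Step 3: the compressed matrix.* Put $\eta=\sqrt{p/d}$, so that $1/\lambda\le\eta=o(N^{-3})$. Let $L$ be the strictly lower triangular part of $Q^\top W'Q$, and let $P_i$ project onto the span of $q_1,\dots,q_i$.

By orthogonal invariance, given the past, $(I-P_i)W'q_i$ is $\mathcal N(0,(I-P_i)/d)$ and $q_i^\top W'q_i$ is $\mathcal N(0,2/d)$. In particular the diagonal of $Q^\top W'Q$ is $O(\eta)$ w.h.p.

With fresh vectors $a_i'\sim\mathcal N(0,I/d)$, the vectors $a_i=(I-P_i)W'q_i+P_ia_i'$ are independent $\mathcal N(0,I/d)$. Furthermore,
$$Q^\top[b,a_1,\dots,a_p]=[Q^\top b,\ L+E],$$
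where $E$ is upper triangular with independent $\mathcal N(0,1/d)$ entries. Standard Gaussian norm bounds give $\|[b,a_1,\dots,a_p]\|\le1+O(\eta)$ and $\|E\|=O(\eta)$. So, w.h.p.,
$$\|[Q^\top b,\ L]\|\le1+O(\eta).$$

For a *fixed* $Q$, the entries of $L$ below the diagonal are independent $\mathcal N(0,1/d)$. Consider the Frobenius distance from $L$ to the strictly lower triangular matrices of operator norm at most $4\eta$. It is $1$-Lipschitz, and its median is $0$ because $\mathbb E\|L\|\le2\eta$. It therefore exceeds $t$ with probability at most $e^{-dt^2/2}$. A union bound over the $d^{6T}$ possible matrices $Q$ yields, w.h.p., a strictly lower triangular $L'$ with
$$\|L-L'\|\le4\eta,\qquad\|L'\|_F^2\le14(T/d)\log d.$$

*Step 4: conclusion.* Divide $L'$ and $Q^\top b$ by a suitable factor $1+O(\eta)$ to get $M$ and $h$ with $MM^\top+hh^\top\preceq I$. By the choice of $N$, Lemma A.2 applies. The matrix $Q^\top AQ$ is within $O(\eta)$ of $zI-M-M^\top\succeq N^{-2}I$. Hence
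$$b^\top Q(Q^\top AQ)^{-1}Q^\top b\le(1+O(\eta N^2))\Big(r-\frac1N\Big)=r-\frac{1-o(1)}N.$$
Since $x_T$ lies in the range of $Q$, we get $f(x_T)^2\ge(2-o(1))/N$, whereas $(f^\star)^2=(1+o(1))/N$. Rounding is negligible, so w.h.p. the error is at least
$$\frac{0.4}{\sqrt N}=\frac{GR}{30N\sqrt{\log d}}\ge c\,\frac{d\,GR}{T\log^3d}.\qquad∎$$
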